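\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{que}[thm]{Question}
\newcommand{\Var}{{\rm Var}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\begin{document}

\title{\bf The extreme value of the lower tail for infinitely divisible distributions without negative jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Motivated by a question of Sun, Hu and Sun, we compare infinitely divisible distributions with the normal distribution. Let $X$ be an infinitely divisible random variable with finite positive variance whose L\'evy measure vanishes on the negative half-line, and let $Z$ be a standard normal random variable. We prove that
$P\{X\le E[X]-\kappa\sqrt{\Var(X)}\}\le P\{Z\le-\kappa\}$ for every $\kappa\ge2$,
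with equality only if $X$ is normal. There is no constant factor, no continuity correction and no bound on the size of the positive jumps. The number $2$ is optimal: for each $0\le\kappa<2$, the inequality fails for some Poisson distribution.
\end{abstract}

\section{Introduction}

Poisson counts, aggregate insurance claims, shot noise and Gamma variables are often replaced by a normal variable with the same mean and variance. The central limit theorem says when the resulting error is small. It does not give the sign of the error, which decides whether a confidence bound based on the normal table is valid. This paper determines that sign in the lower tail, from two standard deviations on, for all infinitely divisible distributions with finite variance and no negative jumps.

Throughout, $Z$ is a standard normal random variable with distribution function $\Phi$ and density $\varphi$. Sun, Hu and Sun \cite{SHS1} proved that every Gamma distribution has more mass than the normal distribution within one standard deviation of its mean. They asked whether infinite divisibility is the reason.

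\medskip
\noindent{\bf Question} (Sun, Hu and Sun)\ \ Does every infinitely divisible $X$ with finite variance satisfy $P\{|X-E[X]|\le\sqrt{\Var(X)}\}\ge P\{|Z|\le1\}$? If not, under which conditions does it?
\medskip

\noindent In \cite{SHS2} they verified the inequality for several other parametric families, and observed that it fails for the Poisson distribution with mean $3$. Zhang, Hu and Sun \cite{ZHS} showed that the infimum of the left-hand side is nevertheless positive. So the comparison at one standard deviation is not universal. We show that a universal comparison does exist if one looks at the lower tail and moves out to two standard deviations.

Denote by $\mathcal I_+$ the set of infinitely divisible random variables with finite positive variance and no negative jumps, that is, with L\'evy measure vanishing on $(-\infty,0)$. A Gaussian component is allowed. For $\kappa\ge0$, define
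$$
g_\kappa(X):=P\{X\le E[X]-\kappa\sqrt{\Var(X)}\}.
$$
What is the largest value of $g_\kappa$ on $\mathcal I_+$?

Chernoff's method gives the classical bound $e^{-\kappa^2/2}$; see Maurer \cite{Ma} for nonnegative summands and Chen \cite[Corollary 2.3]{Ch} for $\mathcal I_+$. The normal domination inequality of Pinelis \cite{Pi} for sums of nonnegative variables gives, after a passage to the limit, the bound $\frac{e^2}{2}\Phi(-\kappa)$. At $\kappa=2$ these bounds are about $0.135$ and $0.084$, while $\Phi(-2)\approx0.02275$. For other classes a constant factor cannot be avoided; the best one for Rademacher sums is about $3.18$ \cite{BD}. Normal bounds without such a factor are known for particular families, in terms of the signed log-likelihood; see Zubkov and Serov \cite{ZS} and Harremo\"es \cite{Ha}.

In the first part of the paper we identify two obstructions to the inequality $g_\kappa(X)\le\Phi(-\kappa)$.

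\begin{thm}\label{thm1}
{\rm (i)} For each $0\le\kappa<2$ there is a Poisson random variable $X$ with $g_\kappa(X)>\Phi(-\kappa)$.

\noindent{\rm (ii)} If $X$ is infinitely divisible with finite variance and its L\'evy measure charges $(-\infty,0)$, then $g_\kappa(X)>\Phi(-\kappa)$ for all sufficiently large $\kappa$.
\end{thm}

Our main result says that there is no other obstruction.

\begin{thm}\label{thm2}
Let $X\in\mathcal I_+$ and $\kappa\ge2$. Then
\begin{equation}\label{main}
P\{X\le E[X]-\kappa\sqrt{\Var(X)}\}\le P\{Z\le-\kappa\},
\end{equation}
with equality if and only if $X$ is normal. In particular,
$$
\max_{X\in\mathcal I_+}g_\kappa(X)=\Phi(-\kappa),\qquad\kappa\ge2.
$$
\end{thm}

Theorem \ref{thm2} covers every nonnegative infinitely divisible variable with finite positive variance, whether discrete or continuous. Examples are negative binomial variables, compound Poisson sums of nonnegative square integrable claims, and squared norms of Gaussian vectors. For $X\in\mathcal I_+$ with known variance, the normal-theory upper confidence bound $X+\kappa\sqrt{\Var(X)}$ for $E[X]$ is therefore valid at every level from $\Phi(2)\approx97.725\%$ upwards. By Theorem \ref{thm1}, the same statement is false at the level $97.5\%$.

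The following values, in which $\Pi_\mu$ is Poisson with mean $\mu$, show how little room there is:
\begin{gather*}
g_2(\Pi_4)\approx0.01832,\quad g_2(\Pi_9)\approx0.02123,\quad g_2(\Pi_{16})\approx0.02199,\quad\Phi(-2)\approx0.02275,\\
g_{1.5}(\Pi_{16})\approx0.07740,\qquad\Phi(-1.5)\approx0.06681.
\end{gather*}
For a Poisson distribution, skewness makes the lower tail thinner and the lattice can make it thicker. At $\kappa=2$ the two effects cancel to first order. The usual combination of exponential tilting with the Berry--Esseen inequality, as in Talagrand \cite{Ta} and Fan, Grama and Liu \cite{FGL}, has a first order loss and so cannot reach (\ref{main}).

We use instead the extremal majorant of Graham and Vaaler \cite{GV}, in the spirit of Prawitz's smoothing inequality \cite{Pr1}. Its bandwidth is chosen by matching $X$ with a Poisson distribution. A convexity lemma then shows that a spread in the jump sizes gains more than it costs.

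In Section 2 we prove Theorem \ref{thm1} and reduce Theorem \ref{thm2} to $\kappa=2$. That case is proved in Sections 3 and 4. Apart from values of elementary functions and of $\Phi(-2)$, the numerical input consists of eight values of a rapidly converging series and one integral of an elementary function.

We have not determined the supremum of $g_\kappa$ for $\kappa<2$. The following extension of Theorem \ref{thm2} is also left open.

\begin{que}
Let $S$ be the sum of independent nonnegative random variables $X_1,\dots,X_n$ with $0<\sum_iE[X_i^2]<\infty$. Is $P\{S\le E[S]-\kappa(\sum_iE[X_i^2])^{1/2}\}\le\Phi(-\kappa)$ for all $\kappa\ge2$?
\end{que}

\section{The maximum value problem for the function $g_\kappa$}

Let $X\in\mathcal I_+$ and put $Y:=E[X]-X$. Let $\nu$ be the L\'evy measure of $X$, let $a_0$ be the variance of its Gaussian component, and set $N(dy):=a_0\delta_0(dy)+y^2\nu(dy)$. This is a measure on $[0,\infty)$ with total mass $\Var(Y)$. By the L\'evy--Khintchine formula (cf. \cite[Theorem 25.17]{Sa}), $E[e^{sY}]=e^{\Lambda(s)}$ for $\re s\ge0$, where
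\begin{equation}\label{LK}
\Lambda(s)=\int\frac{e^{-sy}-1+sy}{y^2}N(dy),\qquad \Lambda''(s)=\int e^{-sy}N(dy).
\end{equation}
The first integrand equals $s^2/2$ at $y=0$. We have $g_\kappa(X)=P\{Y\ge\kappa\sqrt{\Var(Y)}\}$, and this does not change if $Y$ is multiplied by a positive number.

\subsection{Case $\kappa<2$, and distributions with negative jumps}

Let $\Gamma_n$ be a Gamma random variable with shape $n$ and scale $1$. Then $P\{\Pi_\mu\le n-1\}=P\{\Gamma_n>\mu\}$. By the Edgeworth expansion \cite[Section XVI.4]{Fe}, uniformly in $y$,
$$
P\{\Gamma_n>n+y\sqrt n\}=\Phi(-y)+\frac{(y^2-1)\varphi(y)}{3\sqrt n}+o(n^{-1/2}).
$$
For $n\ge2$, choose $\mu$ with $\mu-\kappa\sqrt\mu=n-1$. Then $\mu=n+\kappa\sqrt n+\kappa^2/2-1+o(1)$, and hence
$$
g_\kappa(\Pi_\mu)=\Phi(-\kappa)+\frac{(4-\kappa^2)\varphi(\kappa)}{6\sqrt n}+o(n^{-1/2}).
$$
This proves Theorem \ref{thm1}(i).

For part (ii), choose $a>0$ such that the L\'evy measure gives mass $r>0$ to $(-\infty,-a]$. Write $X=X'+X''$, where $X''$ is the compound Poisson sum of the jumps in that set and $X'$ is independent of $X''$. Choose $b$ with $P\{X'\le b\}\ge1/2$. Then
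$$
P\{X\le b-na\}\ge\frac{e^{-r}r^n}{2\cdot n!},\qquad n\ge1.
$$
The right-hand side decays more slowly than any normal tail. This proves Theorem \ref{thm1}(ii).

\begin{rem}
There is no analogue of (\ref{main}) for the upper tail. If $\mu+\kappa\sqrt\mu=n$, the same expansion gives
$$
P\{\Pi_\mu\ge\mu+\kappa\sqrt\mu\}=\Phi(-\kappa)+\frac{(\kappa^2+2)\varphi(\kappa)}{6\sqrt n}+o(n^{-1/2}),
$$
so the comparison fails there for every $\kappa\ge0$.
\end{rem}

\subsection{Case $\kappa>2$}

In this subsection we assume that $g_2(X)<\Phi(-2)$ for every non-normal $X\in\mathcal I_+$, which is Theorem \ref{thm3} below. We deduce that $g_\kappa(X)<\Phi(-\kappa)$ for such $X$ and all $\kappa>2$.

Let $\Var(Y)=1$ and let $\{Y_t\}$ be a L\'evy process with $Y_1$ distributed as $Y$. It has no positive jumps. Define
$$
\tau:=\inf\{t\in[0,1):Y_t\ge\kappa-2\sqrt{1-t}\},\qquad\inf\emptyset:=1.
$$
Then $Y_\tau=\kappa-2\sqrt{1-\tau}$ on $\{\tau<1\}$.

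By Chebyshev's inequality, each event $\{Y_1-Y_{1-1/n}\le2/\sqrt n\}$ has probability at least $3/4$. By Kolmogorov's zero-one law, infinitely many of them occur almost surely. Thus $\tau<1$ almost surely on $\{Y_1\ge\kappa\}$. Our assumption gives $P\{Y_t\ge2\sqrt t\}<\Phi(-2)$ for every $t>0$. By the strong Markov property,
\begin{equation}\label{markov}
P\{Y_1\ge\kappa\}\le\Phi(-2)P\{\tau<1\},
\end{equation}
and the inequality is strict unless both sides vanish.

Define $U(t,x):=\Phi((x-\kappa)/\sqrt{1-t})$ for $t<1$, and let $\mathcal L$ be the generator of $\{Y_t\}$. Since $U_t=-U_{xx}/2$, Taylor's formula gives
$$
(U_t+\mathcal LU)(t,x)=\int\!\!\int_0^1(1-r)\,[U_{xx}(t,x-ry)-U_{xx}(t,x)]\,dr\,N(dy).
$$
This is nonpositive when $x\le\kappa-2\sqrt{1-t}$, because $\varphi''>0$ on $(-\infty,-2]$. For $T<1$, Dynkin's formula yields
$$
\Phi(-2)P\{\tau\le T\}\le E[U(\tau\wedge T,Y_{\tau\wedge T})]\le U(0,0)=\Phi(-\kappa).
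$$
Letting $T\uparrow1$ and using (\ref{markov}), we get $g_\kappa(X)<\Phi(-\kappa)$.

\section{Comparison with the normal distribution at two standard deviations}

By Subsection 2.2, Theorem \ref{thm2} follows from the next result.

\begin{thm}\label{thm3}
If $X\in\mathcal I_+$ is not normal, then $g_2(X)<\Phi(-2)$.
\end{thm}

We keep the notation of (\ref{LK}). Given $\lambda>0$, let $\eta$ be a random variable with distribution $e^{-\lambda y}N(dy)/\Lambda''(\lambda)$. We call it the jump size at $\lambda$. It has moments of all orders. For real $t$,
\begin{equation}\label{tilt}
\Lambda(\lambda+it)=\Lambda(\lambda)+it\Lambda'(\lambda)-t^2\Lambda''(\lambda)\int_0^1(1-r)E[e^{-irt\eta}]\,dr.
\end{equation}
Taking real parts, we get
\begin{equation}\label{real}
\re\Lambda(\lambda+it)=\Lambda(\lambda)-t^2\Lambda''(\lambda)E[G(t\eta)],\qquad G(u):=\frac{1-\cos u}{u^2}.
\end{equation}

\subsection{Three lemmas}

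Let $\psi(s):=s/(1-e^{-s})$. For $\lambda>0$ and real $t$, define
$$
\rho:=e^{-\lambda},\qquad c:=\frac{\lambda\rho}{1-\rho},\qquad w(t):=\frac1{1-\rho e^{-it}},\qquad j(t):=\frac{\psi(\lambda+it)-\psi(\lambda)}{2\pi i}.
$$
A direct calculation gives $c^2=\rho\,[\lambda/(2\sinh(\lambda/2))]^2\le\rho$ and
\begin{equation}\label{q}
j(t)=w(t)q(t),\qquad q(t):=\frac{t+ic(1-e^{-it})}{2\pi}=\frac{t-c\sin t+ic(1-\cos t)}{2\pi}.
\end{equation}
The first lemma expresses the Graham--Vaaler majorant \cite{GV} of the truncated exponential function in terms of Laplace transforms. We include a short proof.

\begin{lem}\label{lemA}
Let $\lambda>0$, $x\in\mathbb R$ and $F(t):=e^{\Lambda(\lambda+it)-(\lambda+it)x}$. Then
$$
P\{Y\ge x\}\le\frac1\pi\int_0^\pi\Big\{\re\big[F(t)(w(t)-j(t))\big]+|F(2\pi-t)|\,|j(t)|\Big\}dt.
$$
\end{lem}

\noindent{\bf Proof.}\ \ Define
$$
K(s):=\frac1{1-e^{-s}}-\frac{\psi(s)-\psi(\lambda)}{2\pi i},\qquad H(u):=\frac1\pi\im\int_\lambda^{\lambda+2\pi i}K(s)e^{su}ds,
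$$
where the path is vertical. In the strip $0\le\im s\le2\pi$, the only pole of $K$ is $s=0$, with residue $1$, and $K(s)=O(|s|)$ at infinity. For real $r\ne0$,
$$
\im K(r)=\frac{\psi(r)-\psi(\lambda)}{2\pi},\qquad K(r+2\pi i)=i\,\frac{\psi(r)-\psi(\lambda)}{2\pi}.
$$
If $u<0$, we push the path to $+\infty$ along the edges of the strip. If $u>0$, we push it to $-\infty$, passing above the pole. This gives
$$
H(u)=\begin{cases}\dfrac{\sin^2(\pi u)}{\pi^2}\displaystyle\int_\lambda^\infty[\psi(r)-\psi(\lambda)]e^{ru}dr,&u<0,\\[3mm]
1+\dfrac{\sin^2(\pi u)}{\pi^2}\displaystyle\int_{-\infty}^\lambda[\psi(\lambda)-\psi(r)]e^{ru}dr,&u>0.\end{cases}
$$
Since $\psi$ increases on $\mathbb R$ and $H$ is continuous, $H\ge1_{[0,\infty)}$. Hence
$$
P\{Y\ge x\}\le E[H(Y-x)]=\frac1\pi\re\int_0^{2\pi}F(t)K(\lambda+it)\,dt.
$$
It remains to note that $K(\lambda+it)=w(t)-j(t)$ and $K(\lambda+i(2\pi-t))=\overline{j(t)}$.\hfill$\Box$

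\medskip
The second lemma compares $Y$ with $\mu-\Pi_\mu$, whose Laplace exponent is
$$
\Lambda_\mu(s):=\mu(e^{-s}-1+s).
$$

\begin{lem}\label{lemB}
Let $\mu=\Var(Y)$ and $\lambda>0$, and let $\eta$ be the jump size at $\lambda$.

\noindent{\rm (i)} If $\Lambda(\lambda)\ge\Lambda_\mu(\lambda)$, then $\Lambda'(\lambda)\ge\Lambda_\mu'(\lambda)$.

\noindent{\rm (ii)} If $\Lambda(\lambda)=\Lambda_\mu(\lambda)$ and $\lambda\ge1$, then $\Lambda''(\lambda)\ge\mu e^{-\lambda}$ and $E[\eta^2]\le1$.

\noindent{\rm (iii)} If $\Lambda'(\lambda)=\Lambda'_\mu(\lambda)$ and $\lambda\le\ln3$, then $\Lambda(\lambda)\le\Lambda_\mu(\lambda)$, $\Lambda''(\lambda)\ge\mu e^{-\lambda}$ and
$$
1-E[\eta]\ge0.44\,\lambda\,\Var(\eta).
$$
\end{lem}

\noindent{\bf Proof.}\ \ The function $D(s):=e^s\Lambda''(s)-\mu=\int e^{-s(y-1)}N(dy)-\mu$ is continuous and convex on $[0,\lambda]$, and $D(0)=0$. So it changes sign at most once, from negative to positive. Consequently, if the integral of $D$ against a positive weight is nonnegative, it stays nonnegative when the weight is multiplied by a positive increasing function. We have
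$$
\Lambda'(\lambda)-\Lambda_\mu'(\lambda)=\int_0^\lambda e^{-s}D(s)ds,\qquad\Lambda(\lambda)-\Lambda_\mu(\lambda)=\int_0^\lambda(\lambda-s)e^{-s}D(s)ds.
$$
The multiplier $1/(\lambda-s)$ gives (i). The multiplier $s$ gives the first assertion of (iii).

Put $m=2$ in case (ii) and $m=1$ in case (iii), so that $\int_0^\lambda(\lambda-s)^{m-1}e^{-s}D(s)ds=0$. Then $D(\lambda)\ge0$, which is the assertion about $\Lambda''(\lambda)$. Also $\int_0^\lambda(\lambda-s)^{m-1}D(s)ds\ge0$. We insert
$$
D(s)=sD'(\lambda)-\int_0^\lambda\min\{r,s\}D''(r)dr
$$
into the last inequality. Since $N$ is carried by $[0,\infty)$, we have $D''(r)\ge e^{r-\lambda}D''(\lambda)$ for $0<r\le\lambda$. Therefore
$$
D'(\lambda)\ge\int_0^\lambda\Big[1-\Big(1-\frac r\lambda\Big)^{m+1}\Big]D''(r)dr\ge\gamma_m(\lambda)D''(\lambda),
$$
where $\gamma_m(\lambda):=\int_0^\lambda e^{-u}[1-(u/\lambda)^{m+1}]du$. After division by $e^\lambda\Lambda''(\lambda)$, this reads
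$$
1-E[\eta]\ge\gamma_m(\lambda)E[(\eta-1)^2].
$$
In case (ii), $\gamma_2(\lambda)\ge\gamma_2(1)=15/e-5>1/2$. Thus $E[\eta^2]=1-2(1-E[\eta])+E[(\eta-1)^2]\le1$. In case (iii), Jensen's inequality gives $\gamma_1(\lambda)\ge\frac23\lambda e^{-3\lambda/8}\ge0.44\lambda$.\hfill$\Box$

\medskip
The third lemma bounds the right-hand side of (\ref{real}). The convex minorant in part (ii) goes back to Prawitz \cite{Pr2}.

\begin{lem}\label{lemC}
Let $\eta$ be a nonnegative random variable.

\noindent{\rm (i)} If $E[\eta^2]\le1$, then $E[G(t\eta)]\ge G(t)$ for $0\le t\le2\pi$.

\noindent{\rm (ii)} If $E[\eta]=1$, then $E[G(t\eta)]\ge G(t)$ for $4\le t\le2\pi$, and $E[G(t\eta)]\ge0.499-0.099t$ for $0\le t\le4$.
\end{lem}

\noindent{\bf Proof.}\ \ (i) On $[0,4\pi^2]$, the function $G(\sqrt z)=\frac12\prod_{n\ge1}(1-z/(4\pi^2n^2))^2$ is a product of nonnegative decreasing convex functions, and it vanishes at $4\pi^2$. Its extension by zero is a nonincreasing convex minorant of $G(\sqrt z)$ on $[0,\infty)$. Apply Jensen's inequality.

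(ii) On $(0,\pi]$, we have $G'''(u)=\int_0^1(1-r)r^3\sin(ru)dr>0$. The function
$$
u^4G''(u)=6+(u^2-6)\cos u-4u\sin u
$$
is positive at $\pi$, increases on $[\pi,3\pi/2]$, and is at least $6$ on $[3\pi/2,2\pi]$. So $G$ is first concave and then convex on $[0,2\pi]$, with inflection point below $\pi$.

The tangent to $G$ at $4$ is $\ell(u)=0.49925\ldots-(0.09897\ldots)u$. Since $\ell(0)<G(0)=1/2$, we have $\ell\le G$ on $[0,4]$. Also $G(2\pi)=G'(2\pi)=0$. Hence the function equal to $\ell$ on $[0,4]$, to $G$ on $[4,2\pi]$, and to zero afterwards is a convex minorant of $G$. Apply Jensen's inequality again.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm3}}

For $\sigma>0$ and $0<\rho<1$, scale $Y$ to have variance $\sigma^2$ and define
$$
T(\sigma,\rho):=\Lambda(\lambda)-\Lambda_{\sigma^2}(\lambda),\qquad\lambda=\ln(1/\rho).
$$
This is a continuous function of $(\sigma,\rho)$. We distinguish two cases according to the sign of $T(3,1/3)$. Roughly speaking, the jumps of $X$ are larger than one third of a standard deviation in the first case, and smaller in the second.

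\medskip
\noindent{\bf Case 1:} $T(3,1/3)\le0$.\ \ Let $\mathcal C$ be the polygonal path in the $(\sigma,\rho)$-plane with successive vertices
\begin{gather*}
(3,\tfrac13),\ \ (2.8,\tfrac13),\ \ (2.8,0.28),\ \ (2.5,0.28),\ \ (2.5,0.23),\\
(2.3,0.23),\ \ (2.3,0.18),\ \ (2,0.18),\ \ (2,0.05).
\end{gather*}
Note that $\ln\Phi(-2)=-3.783\ldots$ If $T(2,0.05)\le0$, then Chernoff's bound with $\sigma=2$ and $\rho=0.05$ gives
$$
g_2(X)\le e^{\Lambda_4(\lambda)-4\lambda}=e^{-3.8}<\Phi(-2).
$$

Otherwise $T$ vanishes at some point $(\sigma,\rho)$ of $\mathcal C$. Scale $Y$ to have variance $\sigma^2$, and take $x=2\sigma$ and $\lambda=\ln(1/\rho)\ge\ln3$. By (\ref{real}), Lemma \ref{lemB}(ii) and Lemma \ref{lemC}(i),
$$
|F(t)|\le\exp\{-\sigma^2+(\sigma^2-2\sigma)\lambda+\sigma^2\rho\cos t\},\qquad0\le t\le2\pi.
$$
By Lemma \ref{lemA} and (\ref{q}), it now suffices to show that, for all $(\sigma,\rho)\in\mathcal C$,
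\begin{equation}\label{R1}
\frac{e^{-\sigma^2+(\sigma^2-2\sigma)\lambda}}{\pi}\int_0^\pi e^{\sigma^2\rho\cos t}\,|w(t)|\,\big(|1-q(t)|+|q(t)|\big)\,dt<e^{-3.79}.
\end{equation}
We prove (\ref{R1}) in Section 4.

\medskip
\noindent{\bf Case 2:} $T(3,1/3)>0$.\ \ Define
$$
R(z):=e^{z^2/2}\Phi(-z),\qquad A(\lambda):=e^\lambda\sqrt{\frac3{2e^\lambda+1}},\qquad z(k,\lambda):=\frac{k(e^\lambda-1)-2/3}{\sqrt{k(2e^\lambda+1)/3+2/9}}.
$$
We will use the following estimate. Suppose that
\begin{equation}\label{hyp}
0<\lambda\le\ln3,\qquad x=\Lambda'(\lambda),\qquad k=\Lambda''(\lambda),\qquad\lambda^2k\ge3(\ln3)^2,
\end{equation}
and that the jump size at $\lambda$ has mean $1$ and variance $\delta$. Then
\begin{equation}\label{R2}
e^{\lambda x-\Lambda(\lambda)}P\{Y\ge x\}\le A(\lambda)R(z(k,\lambda))\Big(1-\frac{0.12}k\Big)+\frac{0.093}{k^{3/2}}+\frac{0.116\,e^{\lambda/2}\delta}{k}.
\end{equation}
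We prove (\ref{R2}) in Section 4. Since $(e^\lambda-1)/\lambda^2$ decreases on $(0,\ln3]$, the two inequalities in (\ref{hyp}) imply
\begin{equation}\label{six}
k\ge3,\qquad k(e^\lambda-1)\ge6.
\end{equation}

\noindent{\it Step 1: Choice of the scale.}\ \ When $\Var(Y)=9$, Lemma \ref{lemB}(i) gives $\Lambda'(\ln3)\ge6$. So, when $\Var(Y)=1$, the equation $\Lambda'(\theta)=2$ has a solution $\theta\le3\ln3$. As $X$ is not normal, $\Lambda'(\theta)<\theta$ and thus $\theta>2$. Hence there is $\lambda_0\in(0,\ln3]$ with
$$
\theta=\sigma_0\lambda_0,\qquad\sigma_0:=\frac2{1-e^{-\lambda_0}}.
$$
Define
$$
k_0:=\sigma_0^2e^{-\lambda_0}=\sigma_0^2-2\sigma_0=\frac1{\sinh^2(\lambda_0/2)},\qquad I_0:=2\sigma_0-k_0\lambda_0.
$$
Scale $Y$ to have variance $\sigma_0^2$. Then $\Lambda'(\lambda_0)=2\sigma_0=\Lambda'_{\sigma_0^2}(\lambda_0)$. Let $\eta$ be the jump size at $\lambda_0$ and let $h:=E[\eta]>0$. By Lemma \ref{lemB}(iii),
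$$
2\sigma_0\lambda_0-\Lambda(\lambda_0)\ge I_0,\qquad\Lambda''(\lambda_0)\ge k_0,\qquad1-h\ge0.44\lambda_0\Var(\eta).
$$

Finally, replace $Y$ by $Y/h$, and put $\lambda:=h\lambda_0$ and $x:=2\sigma_0/h$. The new jump size at $\lambda$ is $\eta/h$, which has mean $1$. With $k$ and $\delta$ as in (\ref{R2}), the three inequalities become
\begin{equation}\label{three}
\lambda x-\Lambda(\lambda)\ge I_0,\qquad\lambda^2k\ge\lambda_0^2k_0,\qquad\Delta:=\lambda_0-\lambda\ge0.44\lambda^2\delta.
\end{equation}
The function $\lambda^2/\sinh^2(\lambda/2)$ is decreasing, so $\lambda_0^2k_0\ge3(\ln3)^2>3.62$. Thus (\ref{hyp}) holds, and $k\ge k_0$.

\medskip
\noindent{\it Step 2: Elimination of $k$, $\lambda$ and $\delta$.}\ \ Let $k_1:=1/\sinh^2(\lambda/2)$ and $\sigma_1:=2/(1-e^{-\lambda})\ge\sigma_0$. Then
$$
z(k_1,\lambda)=\frac2{\sqrt{1+(3\sigma_1-1)^{-2}}}\ge z_0:=\frac2{\sqrt{1+(3\sigma_0-1)^{-2}}}.
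$$
The logarithmic derivative of $\lambda^2/\sinh^2(\lambda/2)$ is $2/\lambda-\coth(\lambda/2)\ge-\lambda/6$. Hence (\ref{three}) gives $k/k_1\ge e^{-0.184\Delta}$. Between $k$ and $k_1$ the inequalities (\ref{six}) remain valid, and they yield
$$
0<\frac{\partial\ln z}{\partial\ln k}\le\frac{6}{6-2/3}-\frac12\cdot\frac7{7+2/9}<0.65.
$$
Therefore $z(k,\lambda)\ge z_0e^{-0.12\Delta}$. On $(0,\infty)$ the function $R$ decreases, while
$$
zR(z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-r-r^2/(2z^2)}dr
$$
increases. It follows that
$$
R(z(k,\lambda))\le R_0e^{0.12\Delta},\qquad R_0:=\frac{2R(2)}{z_0}\ge R(2)>0.168.
$$

On $[0,\ln3]$ we have $4/7\le(\ln A)'\le2/3$. So $A(\lambda)\ge e^{\lambda/2}$, and $A(\lambda)/\lambda$ is decreasing. The latter gives $\sqrt kA(\lambda)\ge\sqrt3A(\ln3)>3.4$. Using also (\ref{three}), we get
$$
\frac{0.093}{k^{3/2}}\le\frac{0.163}kA(\lambda)R_0,\qquad
\frac{0.116\,e^{\lambda/2}\delta}k\le\frac{0.116A(\lambda)\Delta}{0.44\times3.62}\le0.44\,\Delta\,A(\lambda)R_0.
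$$
Thus the right-hand side of (\ref{R2}) is at most
$$
A(\lambda)R_0\Big[e^{0.12\Delta}\Big(1+\frac{0.043}k\Big)+0.44\Delta\Big]\le A(\lambda)R_0e^{0.56\Delta+0.043/k_0}\le A(\lambda_0)R_0e^{0.043/k_0},
$$
because $0.56<4/7$. Since $R(2)=e^2\Phi(-2)$, we have shown that
\begin{equation}\label{last}
g_2(X)\le\Phi(-2)\exp\Big\{2-I_0+\ln A(\lambda_0)+\ln\frac2{z_0}+\frac{0.043}{k_0}\Big\}.
\end{equation}

\noindent{\it Step 3: The exponent in (\ref{last}) is negative.}\ \ Put $\varepsilon:=1-e^{-\lambda_0}=2/\sigma_0\in(0,2/3]$. Then
$$
I_0=\frac4{\varepsilon^2}\big[\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)\big],\qquad A(\lambda_0)=\big[(1-\varepsilon)(1-\varepsilon/3)\big]^{-1/2}.
$$
Hence
$$
2-I_0+\ln A(\lambda_0)=\sum_{n\ge1}c_n\varepsilon^n,\qquad c_n:=\frac{1+3^{-n}}{2n}-\frac4{(n+1)(n+2)}.
$$
We have $c_1=0$, which is the first order cancellation mentioned in the Introduction. Further, $c_2=-1/18$, $c_3=-11/405$, $c_4<0$, and $c_n<1/50$ for all $n$ (the largest is $c_{11}=0.0198\ldots$). So
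$$
\sum_{n\ge3}c_n\varepsilon^n\le\varepsilon^3\Big(-\frac{11}{405}+\frac{\varepsilon^2}{50(1-\varepsilon)}\Big)\le\varepsilon^3\Big(-\frac{11}{405}+\frac2{75}\Big)<0.
$$
The remaining terms satisfy
$$
\ln\frac2{z_0}+\frac{0.043}{k_0}\le\frac{\varepsilon^2}{2(6-\varepsilon)^2}+\frac{0.043\,\varepsilon^2}{4(1-\varepsilon)}\le\Big(\frac9{512}+0.03225\Big)\varepsilon^2<\frac{\varepsilon^2}{20}.
$$
Therefore $g_2(X)\le\Phi(-2)e^{-\varepsilon^2/180}<\Phi(-2)$.\hfill$\Box$

\section{Proofs of inequalities (\ref{R1}) and (\ref{R2})}

\subsection{Proof of (\ref{R1})}

On $\mathcal C$ we have $\lambda\ge\ln3$. Hence $c\le\frac12\ln3<\frac\pi2-1$ and $c^2\le\frac34(\ln3)^2\rho<0.91\rho$. We need the inequality
\begin{equation}\label{trig}
u+\Big(\frac\pi2-1\Big)\sin u\le\pi\sin\frac u2,\qquad0\le u\le\pi.
\end{equation}
The right-hand side minus the left-hand side vanishes at $0$ and $\pi$. Its derivative is a concave quadratic polynomial in $\cos(u/2)$, which is zero at $u=0$ and negative at $u=\pi$. So the difference first increases and then decreases, and (\ref{trig}) follows.

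For $0<t\le\pi$, write $q(t)=q_1+iq_2$. By (\ref{q}) and (\ref{trig}) with $u=\pi-t$, we have $0\le\frac12-q_1\le\frac12\cos(t/2)$. Thus $q_1(1-q_1)\ge(1-\cos t)/8$, and
$$
|q|+|1-q|\le1+\frac{q_2^2}{2q_1(1-q_1)}\le1+\frac{c^2(1-\cos t)}{\pi^2}\le e^{0.1\rho(1-\cos t)}.
$$
So the logarithm of the left-hand side of (\ref{R1}) is at most
$$
L(\sigma,\rho):=-\sigma^2+(\sigma^2-2\sigma)\lambda+0.1\rho+\ln S(\sigma,\rho),
$$
where
$$
S(\sigma,\rho):=\frac1\pi\int_0^\pi\frac{e^{(\sigma^2-0.1)\rho\cos t}}{|1-\rho e^{it}|}dt.
$$
Put $b:=(\sigma^2-0.1)/2$. Parseval's identity for the function $e^{b\zeta}(1-\zeta)^{-1/2}$ gives
$$
S(\sigma,\rho)=\sum_{n\ge0}a_n^2\rho^{2n},\qquad a_n:=\sum_{l=0}^n\binom{2l}l\frac{b^{n-l}}{4^l(n-l)!}.
$$
The integral shows that $L$ is convex in $\sigma^2$ for fixed $\rho$. The series shows that $L$ is convex in $\lambda$ for fixed $\sigma$, and that $L(2,\rho)$ increases with $\rho$. So it is enough to check the first eight vertices of $\mathcal C$.

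Since $a_n\le e^b\le e^{4.45}$ and $\rho\le1/3$, the terms with $n\ge9$ contribute less than $3\times10^{-5}$ to $S$. Summing the first nine terms gives the following upper bounds.
$$
\begin{array}{cc|cc||cc|cc}
\sigma&\rho&S<&L<&\sigma&\rho&S<&L<\\ \hline
3&1/3&6.443&-3.807&2.5&0.23&1.812&-3.795\\
2.8&1/3&4.682&-3.802&2.3&0.23&1.584&-3.792\\
2.8&0.28&3.213&-3.793&2.3&0.18&1.339&-3.796\\
2.5&0.28&2.313&-3.792&2&0.18&1.207&-3.793
\end{array}
$$
All values of $L$ are below $-3.79$. This proves (\ref{R1}).

\subsection{Proof of (\ref{R2})}

Recall from (\ref{six}) that $k\ge3$. Define
$$
f(t):=e^{\lambda x-\Lambda(\lambda)}F(t),\qquad f_0(t):=e^{k(e^{-it}-1+it)},\qquad\chi(t):=t^2(0.499-0.099t).
$$
By (\ref{tilt}), $f$ would equal $f_0$ if the jump size were identically $1$. By (\ref{real}) and Lemma \ref{lemC}(ii),
\begin{equation}\label{mod}
|f(t)|,\ |f_0(t)|\le e^{-k\chi(t)}\quad(0\le t\le4),\qquad|f(t)|\le|f_0(t)|\quad(4\le t\le2\pi).
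\end{equation}
By Lemma \ref{lemA}, the left-hand side of (\ref{R2}) is at most $B_1+B_2+B_3$, where
\begin{align*}
B_1&:=\frac1\pi\re\int_0^\pi f_0(t)w(t)\,dt,\\
B_2&:=\frac1\pi\int_0^\pi\big\{|f(2\pi-t)|\,|j(t)|-\re[f_0(t)j(t)]\big\}\,dt,\\
B_3&:=\frac1\pi\int_0^\pi|f(t)-f_0(t)|\,|w(t)-j(t)|\,dt.
\end{align*}

\noindent{\bf Estimate of $B_1$.}\ \ We have
$$
B_1=\frac1{2\pi i}\int\frac{e^{k(\zeta-1)}\zeta^{-k-1}}{1-\rho\zeta}\,d\zeta,
$$
where $\zeta$ runs over the unit circle from argument $-\pi$ to $\pi$. Adding the two sides of $(-\infty,-1]$ produces a Hankel contour and changes the value by at most $e^{-2k}/(\pi k)\le0.0014k^{-3/2}$. On that contour, $(1-\rho\zeta)^{-1}=\int_0^\infty e^{-y(1-\rho\zeta)}dy$. By Hankel's formula for $1/\Gamma$,
$$
B_1\le W+0.0014k^{-3/2},\qquad W:=\frac{k^ke^{-k}}{\Gamma(k+1)}\int_0^\infty\Big(1+\frac y\mu\Big)^ke^{-y}dy,\qquad\mu:=ke^\lambda.
$$

Put $m:=k+2/3$ and $V:=(2\mu+m)/3$. Then $\mu>m$ by (\ref{six}), and $z(k,\lambda)=(\mu-m)/\sqrt V$. We make the Wilson--Hilferty substitution $1+y/\mu=(1+r/3)^3$ (cf. \cite{WH}) and use $\ln(1+u)\le u-u^2/2+u^3/3$. The integral in $W$ becomes
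\begin{align*}
&\mu\int_0^\infty\exp\Big\{3m\ln\Big(1+\frac r3\Big)-\mu\Big(r+\frac{r^2}3+\frac{r^3}{27}\Big)\Big\}dr\\
&\qquad\le\mu\int_0^\infty e^{-(\mu-m)r-Vr^2/2}dr=\mu\sqrt{\frac{2\pi}V}\,R(z(k,\lambda)).
\end{align*}
By Stirling's formula, $\Gamma(k+1)\ge\sqrt{2\pi k}\,k^ke^{-k+1/(12k+1)}$. Since $2e^\lambda+1\le7$, we also have $\mu/\sqrt{kV}\le A(\lambda)(1+\frac2{21k})^{-1/2}$. For $k\ge3$,
$$
e^{-1/(12k+1)}\Big(1+\frac2{21k}\Big)^{-1/2}\le\exp\Big\{-\frac1{12k+1}-\frac1{21k+2}\Big\}\le e^{-0.127/k}\le1-\frac{0.12}k.
$$
Hence
\begin{equation}\label{B1}
B_1\le A(\lambda)R(z(k,\lambda))\Big(1-\frac{0.12}k\Big)+0.0014k^{-3/2}.
\end{equation}

\noindent{\bf Estimate of $B_2$.}\ \ First let $0\le t\le\pi/2$, so that $|\lambda+it|<1.92$. The Taylor series $\psi''(s)=\frac16-\frac{s^2}{60}+\frac{s^4}{1008}-\cdots$ has alternating signs. So for $|s|\le1.92$,
$$
|\psi''(s)|\le\psi''(1.92i)=0.244\ldots<\tfrac14.
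$$
Also $0<\psi'(\lambda)\le\psi'(\ln3)<0.68$. By Taylor's formula, $|j(t)-\psi'(\lambda)t/(2\pi)|\le t^2/(16\pi)$.

The argument of $f_0(t)$ is $\vartheta:=k(t-\sin t)\ge0$, and $1-\cos\vartheta\le0.73\vartheta$. By (\ref{mod}), the integrand of $B_2$ is at most
$$
|f_0(t)|\,\frac t{2\pi}\Big[0.68(1-\cos\vartheta)+\frac t4\Big]\le\frac{|f_0(t)|}{2\pi}\Big[\frac{kt(t-\sin t)}2+\frac{t^2}4\Big].
$$
Substitute $r=2\sin(t/2)$, so that $|f_0(t)|=e^{-kr^2/2}$ and $dr=\cos(t/2)dt$. The ratios $t/r$ and $(t-\sin t)/r^3$ increase with $t$; for the second, note that $d(t-\sin t)=r^2dr/(2\cos(t/2))$. Evaluating at $t=\pi/2$, we get
$$
\frac{t(t-\sin t)}{\cos(t/2)}\le0.317r^4,\qquad\frac{t^2}{\cos(t/2)}\le1.745r^2.
$$
Thus the contribution of $[0,\pi/2]$ to $B_2$ is at most
$$
\frac1{2\pi^2}\int_0^\infty e^{-kr^2/2}\Big(\frac{0.317kr^4}2+\frac{1.745r^2}4\Big)dr\le0.058k^{-3/2}.
$$

Next let $\pi/2\le t\le\pi$. Since $c\le1$ and $c^2\le\rho$,
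$$
c^2(1-\cos t)\le c^2(\sin t+2|\cos t|)\le ct\sin t+\rho t^2|\cos t|.
$$
Therefore $|2\pi q(t)|^2=t^2-2ct\sin t+2c^2(1-\cos t)\le t^2|w(t)|^{-2}$, that is, $|j(t)|\le t/(2\pi)$. On this interval $1-\cos t\ge2t/\pi$. On $[\pi,4]$ the function $\chi$ is concave and exceeds $1.64$ at both ends. So (\ref{mod}) gives
$$
|f_0(t)|\le e^{-2kt/\pi},\qquad|f(2\pi-t)|\le e^{-2kt/\pi}+e^{-1.64k}1_{\{t>2\pi-4\}}.
$$
Thus the contribution of $[\pi/2,\pi]$ to $B_2$ is at most
$$
\frac{(k+1)e^{-k}}{4k^2}+0.118e^{-1.64k}\le0.0333k^{-3/2}.
$$
Here we used that $k^{3/2}$ times the left-hand side decreases for $k\ge3$. Altogether,
\begin{equation}\label{B2}
B_2\le0.0913k^{-3/2}.
\end{equation}

\noindent{\bf Estimate of $B_3$.}\ \ The second derivative of $y\mapsto t^2\int_0^1(1-r)e^{-irty}dr$ has modulus at most $t^4/12$. Since the jump size has mean $1$ and variance $\delta$, (\ref{tilt}) shows that the exponents of $f(t)$ and $f_0(t)$ differ by at most $k\delta t^4/24$. By (\ref{mod}),
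$$
|f(t)-f_0(t)|\le\frac{k\delta t^4}{24}e^{-k\chi(t)},\qquad0\le t\le\pi.
$$
For $0<t\le\pi$, we have
$$
|w(t)|\le\frac{e^{\lambda/2}}{2\sin(t/2)},\qquad|1-q(t)|\le1-\frac t{2\pi}+\frac{\sin(t/2)}\pi,\qquad2\sin\frac t2\ge t\Big(1-\frac t{2\pi}\Big).
$$
Hence $t|w(t)-j(t)|\le e^{\lambda/2}(1+\frac t{2\pi})\le\frac32e^{\lambda/2}$, and
$$
B_3\le\frac{e^{\lambda/2}\delta}{16\pi k}\,J(k),
$$
where
$$
J(k):=k^2\int_0^\pi t^3e^{-k\chi(t)}dt=\int_0^{\pi\sqrt k}r^3e^{-r^2(0.499-0.099r/\sqrt k)}dr.
$$
For $r\le\pi\sqrt3$, the last integrand is largest when $k=3$. For $\pi\sqrt3\le r\le\pi\sqrt k$, it is at most $r^3e^{-0.187r^2}$. So
$$
J(k)\le9\int_0^\pi t^3e^{-3\chi(t)}dt+\int_{\pi\sqrt3}^\infty r^3e^{-0.187r^2}dr<9\times0.6+0.4=5.8.
$$
Indeed, the first integral is $0.576\ldots$ by quadrature, and the second is $0.368\ldots$ in closed form. Therefore
\begin{equation}\label{B3}
B_3\le\frac{0.116\,e^{\lambda/2}\delta}k.
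\end{equation}

Adding (\ref{B1}), (\ref{B2}) and (\ref{B3}), we obtain (\ref{R2}). This completes the proofs of Theorems \ref{thm3} and \ref{thm2}.

\end{document}
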